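# Dimension-Free Covariance Matrix Estimation in Stochastic Gradient Descent Through Gradient Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the limiting covariance of averaged stochastic gradient descent (SGD) from the iterates alone, in regression problems of growing dimension $d$. The de-biased estimator of Wei, Zhu, Lyu and Wu has mean squared error of order $n^{\alpha-1}\log n$ for fixed $d$. We construct a Gaussian regression on which every estimator of its form has squared operator-norm error at least of order $\min\{1,dn^{\alpha-1}\}$. We then remove the factor $d$. For possibly misspecified least squares, the minimax risk is of order $n^{\alpha-1}$, uniformly over $d\le n^\beta$ for any $\beta<\alpha$. For a single entry it is of order $n^{\alpha-1}/d$ when $d\le n^{1-\alpha}$, so it decreases with the dimension. One online, Hessian-free estimator attains both rates. For smooth single-index losses, the dimension-free rate is attainable if and only if $d=O(n^{2\alpha-1})$.

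## 1 INTRODUCTION

Stochastic gradient descent approximates the minimizer $x^*\in\mathbb R^d$ of $F(x)=\mathbb Ef(x,\xi)$ from i.i.d. data by the recursion
$$x_i=x_{i-1}-\eta_ig_i,\qquad g_i=\nabla f(x_{i-1},\xi_i).$$
For steps of order $i^{-\alpha}$ with $\alpha\in(1/2,1)$, Polyak and Juditsky (1992) showed that the average $\bar x_n$ satisfies $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$, where
$$\Sigma=A^{-1}SA^{-1},\qquad A=\nabla^2F(x^*),\qquad S=\operatorname{Cov}\nabla f(x^*,\xi).$$
Standard errors for $\bar x_n$ therefore require an estimate of $\Sigma$.

Wei et al. (2026) estimate $\Sigma$ without Hessians or raw data, at the root mean squared rate $n^{(\alpha-1)/2}\sqrt{\log n}$. They leave the dependence on $d$ open, and their experiments show that it matters. For linear regression with $d=50$ and $n=500{,}000$, they report a Frobenius error of $7.91$, while the target has Frobenius norm $7.07$.

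All their experiments use *single-index losses* $f(x,\xi)=\ell(a^\top x,b)$, where $\xi=(a,b)$. How much of the deterioration with $d$ is unavoidable for such losses?

**Our contributions.** For least squares, none of it is. Call an estimator *quadratic* if it equals $\sum_{i,l=1}^nW_{il}x_ix_l^\top$ with deterministic scalar weights. This includes the de-biased estimator and batch means with any deterministic batches. We prove the following mean squared error rates.

| Least squares | Operator norm | Worst entry |
|---|---|---|
| Every quadratic estimator | $\gtrsim\min\{1,dn^{\alpha-1}\}$ | $\gtrsim n^{\alpha-1}$ |
| Minimax, attained online | $\asymp n^{\alpha-1}$ for $d\le n^\beta$, $\beta<\alpha$ | $\asymp n^{\alpha-1}/d$ for $d\le n^{1-\alpha}$ |

Thus $\Sigma$ can be estimated at the one-dimensional rate in dimensions where all quadratic estimators are inconsistent. At $d\asymp n^{1-\alpha}$, each entry has root mean squared error of order $n^{\alpha-1}$, the square of the fixed-dimensional rate. For nonlinear losses we locate the dimension at which the operator-norm rate stops being dimension-free.

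We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_F$ for the Frobenius norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Conditional expectation given $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$ is denoted by $\mathbb E_i$. We fix $\eta>0$ and $\beta\in[1-\alpha,\alpha)$, and assume throughout that
$$\eta_i=\min\{\eta i^{-\alpha},c_0/d\},\qquad d\le n^\beta .$$
The cap keeps SGD stable uniformly in $d$ and affects only the first $O(d^{1/\alpha})=o(n)$ steps. Put $T=n^{1-\alpha}$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $n$ or $d$.

Section 2 reviews earlier work, Section 3 constructs the estimator, and Section 4 states the results. Section 5 discusses their limits. The proofs are in the supplement.

## 2 BACKGROUND AND RELATED WORK

Three approaches are relevant here.

The first uses more than the iterates. The plug-in estimator of Chen et al. (2020) averages stochastic Hessians. Agrawalla et al. (2025) use the raw observations to estimate variances of linear functionals of least-squares SGD in growing dimension.

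The second uses quadratic functions of the iterates. Online batch means has error $n^{(\alpha-1)/4}$ (Zhu et al., 2023), and Wei et al. (2026) nearly square this rate by reducing the bias. Both rates are for fixed $d$.

The third is closest to this paper. Ni and Huo (2026) estimate $A$ by regressing increments on iterates. For fixed $d$ they obtain the rate $n^{(\alpha-1)/2}$ and a matching two-point lower bound, which Belomestny et al. (2026) adapt to one dimension. Removing the logarithm in fixed dimension is therefore known. These lower bounds use quadratic objectives with additive noise, and they do not determine the rates for regression in growing dimension.

Our new step is to run a separate scalar regression for every gradient direction. Several supporting devices are borrowed:

- Stopping when the information reaches a preset level is due to Borisov and Konev (1977) and Lai and Siegmund (1983).
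- Predictable regression weights appear in Deshpande et al. (2018).
- Truncating the summands of a random matrix follows Minsker (2018).
- Richardson extrapolation in the step size was used for SGD by Dieuleveut et al. (2020).

## 3 METHOD

### 3.1 Motivation for Directional Regression

Let $\psi(s,b)=\partial_s\ell(s,b)$. Then
$$g_i=(x_{i-1}-x_i)/\eta_i=\psi(a_i^\top x_{i-1},b_i)\,a_i .$$
An increment need not determine $|a_i|$ or $b_i$. If nonzero, however, it determines $u_i=a_i/|a_i|$ up to sign. The stochastic Hessian is a multiple of $u_iu_i^\top$, so only a scalar is missing.

In least squares, that scalar is the slope $|a_i|^2$ of $u_i^\top g_i$ against $u_i^\top x_{i-1}$. No direction need occur twice, but we need only the average $A=\mathbb E[|a|^2uu^\top]$. Heuristically, a rank-one update along $u_iu_i^\top$ spreads the noise of one scalar regression over $d^2$ entries, and this saves a factor $d$ in variance. The difficulty is to normalize all these regressions simultaneously, using only the past.

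### 3.2 Directional Estimator

Fix constants $\Lambda,\kappa>0$ and set
$$m=\lceil\Lambda n^\alpha\rceil,\qquad J=\lfloor n/(6m)\rfloor,\qquad H=\kappa T.$$
Split the last $(2J+1)m$ indices of $\{1,\dots,n\}$ into consecutive batches $B_0,\dots,B_{2J}$ of size $m$. For large $n$, these indices exceed $n/2$. Let $\mu_j=m^{-1}\sum_{i\in B_j}x_{i-1}$. On the block $I_k=B_{2k-1}\cup B_{2k}$, $1\le k\le J$, define
$$z_i=\begin{cases}x_{i-1}-\mu_{2k-2},&i\in B_{2k-1},\\ \mu_{2k-2}-\mu_{2k-1},&i\in B_{2k}.\end{cases}$$
Each $z_i$ is $\mathcal F_{i-1}$-measurable, and $\sum_{i\in I_k}z_i=0$. With $M_0=0$ and $\varphi(s)=6s(1-s)1_{[0,1]}(s)$, put
$$M_k=M_{k-1}+\sum_{i\in I_k}z_ix_{i-1}^\top,\qquad w_k(u)=\frac1H\,\varphi\Big(\frac{u^\top M_{k-1}u}{H}\Big).$$
The weight $w_k(u)$ vanishes when the information collected in direction $u$ exceeds $H$.

Estimating $S$ requires a bias correction of its own. Let $r=\lceil(1-\alpha)/(\alpha-\beta)\rceil$. For $n/2<i\le n$, take $\omega_i=n^{-1}p_n((n/i)^\alpha)$, where the polynomial $p_n$ has degree at most $r$ and is determined by
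$$\sum_i\omega_i(n/i)^{l\alpha}=1\{l=0\},\qquad 0\le l\le r.\tag{1}$$
The matrix of this linear system converges to the Gram matrix of the functions $s^{-l\alpha}$ on $[1/2,1]$. That matrix is nonsingular, so the coefficients of $p_n$ stay bounded.

Let $[\,\cdot\,]_T$ denote clipping to $[-T^{-1/2},T^{-1/2}]$. Define
$$\widehat A=\sum_{k=1}^J\sum_{i\in I_k}\big[w_k(u_i)\,g_i^\top z_i\big]_T\,u_iu_i^\top,\qquad \widehat S=\sum_{n/2<i\le n}\big[\omega_i|g_i|^2\big]_T\,u_iu_i^\top.\tag{2}$$
The summands are even in $u_i$ and vanish when $g_i=0$, so they are observable. The estimator is
$$\widehat\Sigma_n=\widehat A^{-1}\widehat S\widehat A^{-1}\quad\text{if }\widehat A\succeq I/(2K),$$
and $\widehat\Sigma_n=0$ otherwise. Here $K$ is the regularity constant of Section 4.2. The loss $\ell$ is not used.

### 3.3 Practical Implementation

It suffices to store $\widehat A$, $\widehat S$, $M_{k-1}$, the running value of $M_k$, and a few vectors. Each step costs $O(d^2)$, as for the de-biased estimator. If the horizon is unknown, run the construction on successive windows $(2^{j-1},2^j]$ and report the last completed estimate. This needs one matrix inversion per window.

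## 4 THEORETICAL GUARANTEE

For an estimator $\widetilde\Sigma$, define
$$R_{\rm op}(\widetilde\Sigma)=\mathbb E|\widetilde\Sigma-\Sigma|^2,\qquad R_{\rm ent}(\widetilde\Sigma)=\max_{j,k}\mathbb E(\widetilde\Sigma_{jk}-\Sigma_{jk})^2.$$
Fix $K\ge3$. We take $c_0$ and $\kappa$ sufficiently small and $\Lambda$ sufficiently large, depending only on $(K,\alpha,\eta)$. All results hold for $n$ above a threshold. The threshold and the implicit constants depend only on these parameters and $\beta$.

### 4.1 An Example That Limits Quadratic Estimators

**Theorem 1.** *Let $d\ge3$ and $x_0=0$. Consider least squares with $a\sim N(0,\operatorname{diag}(1,\dots,1,2))$ and independent $b\sim N(0,1)$. Every quadratic estimator satisfies*
$$R_{\rm op}\gtrsim\min\{1,dn^{\alpha-1}\},\qquad R_{\rm ent}\gtrsim n^{\alpha-1}.$$

The weights may be chosen with full knowledge of this example. No change of batch sizes or lag window can therefore remove the factor $d$.

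### 4.2 General Convergence Analysis of the Directional Estimator

Assume $a\ne0$ almost surely. Put $u=a/|a|$ and $e=\psi(a^\top x^*,b)$.

**Assumption 1.** $F$ is $K^{-1}$-strongly convex, $S\succeq I/K$, and $x_0$ is deterministic with $|x_0-x^*|\le K$.

**Assumption 2.** For every unit vector $v$, each $Z\in\{a^\top v,\ \sqrt d\,u^\top v,\ e\}$ satisfies $\mathbb E\exp(Z^2/K^2)\le2$.

**Assumption 3.** The function $\psi(\cdot,b)$ is $K$-Lipschitz. For some function $h$, almost surely and for all $s$,
$$\big|\mathbb E[\psi(a^\top x^*+s,b)-e\mid a]-h(a)s\big|\le Ks^2.$$

Let $\mathcal P_d$ be the class of such problems, and let $\mathcal L_d$ be its subclass with $\ell(s,b)=(s-b)^2/2$. Neither correct specification nor homoscedasticity is assumed. Gaussian designs with eigenvalues bounded above and below satisfy the design conditions. Expectile regression satisfies Assumption 3 when the response has a bounded conditional density.

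**Theorem 2.** *Let $\chi=0$ on $\mathcal L_d$ and $\chi=1$ on $\mathcal P_d\setminus\mathcal L_d$. Uniformly over $\mathcal P_d$,*
$$R_{\rm op}(\widehat\Sigma_n)\lesssim n^{\alpha-1}+\chi\,dn^{-\alpha},\qquad R_{\rm ent}(\widehat\Sigma_n)\lesssim\frac{n^{\alpha-1}}d+n^{2\alpha-2}+\chi\,dn^{-\alpha}.$$

### 4.3 Minimax Lower Bounds

The infima below range over all functions of the iterates and step sizes.

**Theorem 3.** *We have*
$$\inf\sup_{\mathcal L_d}R_{\rm op}\gtrsim n^{\alpha-1},\qquad \inf\sup_{\mathcal L_d}R_{\rm ent}\gtrsim\frac{n^{\alpha-1}}d,\qquad \inf\sup_{\mathcal P_d}R_{\rm op}\gtrsim n^{\alpha-1}+\sqrt{\frac dn}.$$
*These bounds hold even if the loss, $x^*$ and $S$ are known.*

Theorems 2 and 3 give the following.

**Corollary 4.**

1. *On $\mathcal L_d$, the minimax operator-norm risk is of order $n^{\alpha-1}$ for all $d\le n^\beta$.*
2. *On $\mathcal L_d$, the minimax entrywise risk is of order $n^{\alpha-1}/d$ for all $d\le n^{1-\alpha}$.*
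3. *On $\mathcal P_d$, the minimax operator-norm risk is $O(n^{\alpha-1})$ if and only if $d=O(n^{2\alpha-1})$. It tends to zero throughout $d\le n^\beta$.*

## 5 DISCUSSION

The increments of a regression trajectory carry information that no quadratic estimator extracts. For least squares with $3\le d\le n^{1-\alpha}$, using it improves both risks by a factor of order at least $d$, and no further improvement in order is possible.

Two gaps remain. We do not determine the entrywise rate for $d\gg n^{1-\alpha}$, or the exact nonlinear rate for $d\gg n^{2\alpha-1}$. We have not optimized constants or run simulations.

The method needs one observation per step, so mini-batches require another idea. Logistic regression is not globally strongly convex, and thus falls outside our assumptions as it does those of Wei et al. Finally, smaller classes can be easier. In least squares with a known intercept coordinate, for example, a nonzero increment reveals the observation itself.

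# Supplementary Materials

## A PROOF SKETCH OF THE MAIN THEOREM

Write
$$\delta_i=x_i-x^*,\qquad \epsilon_i=\nabla F(x_{i-1})-g_i,\qquad \sigma^2=dn^{-\alpha},\qquad \rho=T^{-1}+\chi\sigma .$$
We repeatedly use $\sigma\to0$, $T\le\sqrt n$ and $n\sigma^2=dT\le n$. Unsubscripted $(a,b,u,e)$ denotes a draw independent of the trajectory, and $\mathbb E_\xi$ integrates over this draw only. The letter $v$ denotes a deterministic unit vector.

Call a symmetric random matrix $\Delta$ *small* if
$$\|\Delta\|_2\lesssim T^{-1/2}+\rho,\qquad \|\Delta\|_4^2\lesssim\rho,\qquad \sup_v\|v^\top\Delta v\|_2\lesssim(dT)^{-1/2}+\rho.\tag{3}$$
A sum of boundedly many small matrices is small, and $\|\Delta\|_4\lesssim\rho$ implies smallness.

We show that $\widehat A-A$ and $\widehat S-S$ are small. Lemma 9 replaces the summands in (2) by their unclipped conditional means. Sections C.1 and C.2 evaluate those means, and Section C.3 expands the sandwich formula.

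## B TECHNICAL SUPPLEMENT

Rio's (2009) inequality states that, for $p\ge2$ and real $X,Y\in L^p$ with $\mathbb E[Y\mid X]=0$,
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.\tag{4}$$
It extends to vectors by taking inner products with an independent standard Gaussian vector.

For each fixed $p$, the assumptions and Hölder's inequality give
$$\|v^\top\nabla f(x^*,\xi)\|_p\lesssim1,\qquad \|v^\top(\nabla f(x,\xi)-\nabla f(y,\xi))\|_p\lesssim|x-y|.\tag{5}$$
Summing over coordinates gives the same bounds for the whole vectors, with an extra factor $\sqrt d$. By (5), $\nabla F$ is $C$-Lipschitz. Assumptions 2 and 3 also give
$$|h|\le K,\qquad A=\mathbb E[h(a)aa^\top],\qquad |\nabla F(x)-A(x-x^*)|\lesssim\chi|x-x^*|^2.\tag{6}$$

**Lemma 5.** *Let $0<\lambda\le1/\eta_1$. If $y_0=0$ and $0\le y_i\le(1-\lambda\eta_i)y_{i-1}+\eta_i^2$, then $y_i\le C\eta_i$, where $C$ depends only on $(\lambda,\alpha,\eta)$.*

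*Proof.* For $i$ above some $i_0(\lambda,\alpha,\eta)$, we have $\eta_i^{-1}-\eta_{i-1}^{-1}\le\lambda/2$. Equivalently, $(1-\lambda\eta_i/2)\eta_{i-1}\le\eta_i$. Since $1-\lambda\eta_i\le(1-\lambda\eta_i/2)^2$, the bound $y_{i-1}\le C\eta_{i-1}$ implies
$$y_i\le C(1-\lambda\eta_i/2)\eta_i+\eta_i^2\le C\eta_i$$
when $C\ge2/\lambda$. For $i\le i_0$, use $y_i\le i_0\eta_1^2\le i_0^{1+\alpha}\eta_i/\lambda$. ∎

**Lemma 6.** *For $2\le p\le24$, with $C$ independent of $c_0$,*
$$\|\delta_i\|_p^2\le|\delta_0|^2\exp(-i\eta_i/K)+Cd\eta_i .$$
*In particular, $\|\delta_i\|_p\lesssim1$ for all $i$, and $\|\delta_i\|_p\lesssim\sigma$ for $i\ge n/8$. Two copies of the recursion that use the same fresh observation at step $i$ satisfy*
$$\|x_i-x_i'\|_p^2\le(1-\eta_i/K)\|x_{i-1}-x_{i-1}'\|_p^2 .$$

*Proof.* Strong convexity, (4) and (5) give
$$\|\delta_i\|_p^2\le(1-2\eta_i/K+Cd\eta_i^2)\|\delta_{i-1}\|_p^2+Cd\eta_i^2.$$
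The difference $x_i-x_i'$ satisfies the same inequality without the last term. Since $d\eta_i\le c_0$, the bracket is at most $1-\eta_i/K$. Now apply Lemma 5. ∎

For $n/2<i\le n$, put $t_i=u^\top\delta_{i-1}$. If $X$ is independent of $u$, Assumption 2 gives $\|u^\top X\|_p\lesssim d^{-1/2}\|X\|_p$. Hence $\|t_i\|_{24}\lesssim n^{-\alpha/2}$.

**Lemma 7.** *Let $Q=\sum_{n/2<i,l\le n}W_{il}t_it_l$, where $W$ is deterministic with bounded absolute row and column sums. Then $\|Q-\mathbb E[Q\mid u]\|_4\lesssim\sqrt T$.*

*Proof.* We use the coupling of Wu (2005). Replace $\xi_j$ by an independent copy, and mark the resulting quantities by $(j)$. For $i\le j$, $t_i$ is unchanged. For $i>j$, (5) and Lemma 6 give
$$\|t_i-t_i^{(j)}\|_8\lesssim\eta_j\exp\{-c(i-j)n^{-\alpha}\}.$$
Therefore
$$\|Q-Q^{(j)}\|_4\lesssim n^{-\alpha/2}\eta_j\sum_{i>\max(j,n/2)}\exp\{-c(i-j)n^{-\alpha}\}\lesssim n^{-\alpha/2}.$$
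In the last step, the sum is $O(n^\alpha)$ and $\eta_j\lesssim n^{-\alpha}$ when $j>n/4$. When $j\le n/4$, the sum has an additional factor $\exp(-cT)$.

The martingale differences of $Q-\mathbb E[Q\mid u]$ are $\mathbb E[Q-Q^{(j)}\mid u,\mathcal F_j]$. By (4), its squared $L^4$ norm is $O(n\cdot n^{-\alpha})$. ∎

Let $n_0=\lceil n/4\rceil$ and $Y_j^i=\prod_{l=j+1}^i(I-\eta_lA)$. Define the usual linear approximation and its remainder:
$$U_i=\sum_{j=n_0+1}^i\eta_jY_j^i\epsilon_j,\qquad s_i=\delta_i-U_i .$$

**Lemma 8.** *For $n/3\le i\le n$ and deterministic numbers $\lambda_i$ supported on this range,*
$$\|s_i\|_4\lesssim\chi\sigma^2+\exp(-cT),\qquad \mathbb E(v^\top U_i)^2\gtrsim n^{-\alpha},\qquad \Big\|\sum_i\lambda_iv^\top U_i\Big\|_4^2\lesssim\sum_i\lambda_i^2 .$$

*Proof.* We have $|Y_j^i|\le\exp\{-c(i-j)n^{-\alpha}\}$ and
$$s_i=Y_{n_0}^i\delta_{n_0}-\sum_{j=n_0+1}^i\eta_jY_j^i\{\nabla F(x_{j-1})-A\delta_{j-1}\}.$$
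The first claim follows from (6) and Lemma 6.

For $j>n_0$, (5) gives $\|v^\top\epsilon_j\|_2\ge K^{-1/2}-C\sigma\gtrsim1$, uniformly in $v$. If $i-j\le n^\alpha$, then $Y_j^i\succeq cI$. The summands of $v^\top U_i$ are orthogonal, and each of the last $\lfloor n^\alpha\rfloor$ has variance at least $cn^{-2\alpha}$. This proves the second claim.

For the third, write $\sum_i\lambda_iv^\top U_i=\sum_jq_j^\top\epsilon_j$, where
$$|q_j|\lesssim n^{-\alpha}\sum_{i\ge j}|\lambda_i|\exp\{-c(i-j)n^{-\alpha}\}.$$
Young's convolution inequality gives $\sum|q_j|^2\lesssim\sum\lambda_i^2$. Apply (4) and (5). ∎

**Lemma 9.** *Let $\zeta_i$ be $\mathcal F_i$-measurable with $\|\zeta_i\|_{12}\lesssim\sigma/T$. Then*
$$D=\sum_{i\le n}\big\{[\zeta_i]_Tu_iu_i^\top-\mathbb E_{i-1}(\zeta_iu_iu_i^\top)\big\}$$
*is small.*

*Proof.* Put $\nu_i=(\mathbb E_{i-1}\zeta_i^4)^{1/4}$, so that $\|\nu_i\|_{12}\lesssim\sigma/T$. Let $D'$ be the sum of the clipped terms, each centered at its own conditional mean. Since $|[\zeta]_T-\zeta|\le T|\zeta|^3$, Hölder's inequality gives
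$$|D-D'|\lesssim\frac Td\sum_i\nu_i^3,\qquad\text{so}\qquad \|D-D'\|_4\lesssim\frac{n\sigma^3}{dT^2}=\frac\sigma T .$$
Orthogonality gives
$$\|v^\top D'v\|_2^2\le\sum_i\mathbb E\,\zeta_i^2(u_i^\top v)^4\lesssim\frac{n\sigma^2}{d^2T^2}=\frac1{dT}.$$

For the operator norm, let $Z_i=d(u_i^\top v)^2/(4K^2)$ and $X_i=\pm\sqrt T[\zeta_i]_TZ_i$. Then $|X_i|\le Z_i$ and $\mathbb E_{i-1}\exp(4Z_i)\le2$. By Cauchy–Schwarz,
$$\mathbb E_{i-1}\exp X_i\le1+\mathbb E_{i-1}X_i+T\,\mathbb E_{i-1}[\zeta_i^2Z_i^2\exp Z_i]\le\exp(\mathbb E_{i-1}X_i+CT\nu_i^2).$$
With $V=\sum\nu_i^2$, iteration yields
$$\mathbb E\exp\Big\{\pm\frac{d\sqrt T}{4K^2}\,v^\top D'v-CTV\Big\}\le1 .$$
Take a $1/4$-net of the sphere with at most $9^d$ points. Then $|D'|$ is at most twice the maximum of $|v^\top D'v|$ over the net. A union bound gives
$$\mathbb P\Big(\frac{d\sqrt T}{8K^2}|D'|>CTV+3d+s\Big)\le\exp(-s),\qquad s\ge0.$$
Finally, $T\|V\|_4\lesssim n\sigma^2/T=d$. Hence $\|D'\|_4\lesssim T^{-1/2}$. ∎

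## C PROOF OF THEOREM 2

### C.1 The Hessian Estimate

Put $G_k=u^\top(M_k-M_{k-1})u$ and $\gamma=\sum_kw_k(u)G_k$. The next lemma shows that the directional regressions are correctly normalized.

**Lemma 10.** $\|\gamma-1\|_2\lesssim\rho$ *and* $\|\gamma-1\|_4^2\lesssim\rho$.

*Proof.* Let $\bar t_j$ be the mean of $t_i$ over $B_j$. Because $\sum_{i\in I_k}z_i=0$,
$$G_k=\sum_{i\in I_k}(u^\top z_i)t_i=\sum_{i\in B_{2k-1}}t_i^2-m\bar t_{2k-2}\bar t_{2k-1}+m(\bar t_{2k-2}-\bar t_{2k-1})\bar t_{2k}.\tag{7}$$
Thus $\|G_k\|_8\lesssim mn^{-\alpha}\lesssim1$.

Set $Q=\sum_kG_k$ and $\Phi(s)=\int_0^s\varphi$. Since $\varphi$ is $6$-Lipschitz, Taylor expansion and telescoping give $|\gamma-\Phi(Q/H)|\le3H^{-2}\sum_kG_k^2$. The right side has $L^4$ norm $O(1/T)$. Also $|\Phi(Q/H)-1|\le1\{Q<H\}$. It therefore suffices to prove $\mathbb P(Q<H)\lesssim\rho^2$.

By (7),
$$Q\ge\sum_{k}\sum_{i\in B_{2k-1}}t_i^2-2m\sum_{j=0}^{2J}\bar t_j^2 .$$
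Substitute $t_i=u^\top U_{i-1}+u^\top s_{i-1}$ and use $\tfrac12x^2-y^2\le(x+y)^2\le2x^2+2y^2$. Lemma 8 gives
$$\mathbb E[Q\mid u]\ge c_1Jmn^{-\alpha}-C_1J-R(u),\qquad R(u)=5\sum_{n/2<i\le n}\mathbb E[(u^\top s_{i-1})^2\mid u].$$
Here $c_1$ and $C_1$ do not depend on $\Lambda$ or $\kappa$. For large $n$, we have $Jm\ge n/7$ and $J\le T/(6\Lambda)$. Choose $\Lambda$ large and $\kappa$ small so that $c_1Jmn^{-\alpha}-C_1J\ge3H$.

Lemma 8 also gives $\mathbb ER(u)\lesssim(n/d)\{\chi\sigma^4+\exp(-cT)\}\lesssim T\rho^2$. Lemma 7 applies to $Q$ by (7). Markov's inequality now yields
$$\mathbb P(Q<H)\le\mathbb P(R(u)>H)+\mathbb P(|Q-\mathbb E[Q\mid u]|>H)\lesssim\rho^2+T^{-2}\lesssim\rho^2.\qquad∎$$

Take $\zeta_i=w_k(u_i)\psi(a_i^\top x_{i-1},b_i)\,a_i^\top z_i$ for $i\in I_k$, and zero elsewhere. Since $|w_k|\lesssim1/T$ and $\|z_i\|_{24}\lesssim\sigma$, Lemma 9 applies. Up to a small matrix, $\widehat A$ therefore equals
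$$\mathbb E_\xi\Big[\sum_k\sum_{i\in I_k}w_k(u)(a^\top z_i)\,\psi(a^\top x_{i-1},b)\,uu^\top\Big].$$
Integrating over $b$ given $a$ replaces $\psi$ by
$$\mathbb E[e\mid a]+h(a)a^\top\delta_{i-1}+O\big(\chi(a^\top\delta_{i-1})^2\big).$$
We treat the three terms in turn.

- The first contributes zero, because the $z_i$ sum to zero on each block.
- The second contributes $A+\mathbb E_\xi[(\gamma-1)h(a)aa^\top]$. The last matrix has norm at most $C\{\mathbb E_\xi(\gamma-1)^2\}^{1/2}$, so it is small by Lemma 10.
- The third has norm at most $C\chi(dT)^{-1}\sum_i|z_i||\delta_{i-1}|^2$. Its $L^4$ norm is $O(\chi n\sigma^3/(dT))=O(\chi\sigma)$.

Hence $\widehat A-A$ is small.

### C.2 The Noise Covariance Estimate

For $\zeta_i=\omega_i|g_i|^2$ we have $\|\zeta_i\|_{12}\lesssim d/n=\sigma^2/T$. By Lemma 9 and (1), it suffices to show that
$$\Delta=\sum_i\omega_i\{\mathbb E_{i-1}(g_ig_i^\top)-S\}$$
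is small. By (5), $\|\Delta\|_4\lesssim\sigma$, which settles the case $\chi=1$.

For least squares, $\psi(a^\top x,b)=e+a^\top(x-x^*)$. Define
$$\mathcal B(x)=2\mathbb E_\xi[e(a^\top x)aa^\top],\qquad \mathcal M(P)=\mathbb E_\xi[(a^\top Pa)aa^\top].$$
Then $\Delta=\mathcal B(\bar\delta)+\mathcal M(X)$, where $\bar\delta=\sum\omega_i\delta_{i-1}$ and $X=\sum\omega_i\delta_{i-1}\delta_{i-1}^\top$.

**The linear term.** Write $\omega_i^{(l)}=\omega_i(n/i)^{l\alpha}$. Lemma 8 gives
$$\Big\|\sum_i\omega_i^{(l)}v^\top\delta_{i-1}\Big\|_4\lesssim n^{-1/2},\qquad 0\le l\le r.\tag{8}$$
Hence $\|\mathcal B(\bar\delta)\|_4\lesssim\|\bar\delta\|_4\lesssim\sqrt{d/n}$. Moreover, $v^\top\mathcal B(\cdot)v$ is a linear form of bounded norm, so $\|v^\top\mathcal B(\bar\delta)v\|_2\lesssim n^{-1/2}$. Since $dT\le n$, the matrix $\mathcal B(\bar\delta)$ is small.

**The quadratic term.** Let
$$q_l=\sup_P\Big\|\sum_i\omega_i^{(l)}\delta_{i-1}^\top P\delta_{i-1}\Big\|_2,$$
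where $P$ ranges over deterministic symmetric matrices with $|P|\le1$. We claim that $q_0\lesssim1/T$.

Given $P$, put $N=\int_0^\infty\exp(-sA)P\exp(-sA)\,ds$. Then $AN+NA=P$ and $|N|\le K/2$. Since $g_i=A\delta_{i-1}-\epsilon_i$,
$$\delta_{i-1}^\top P\delta_{i-1}=\frac{\delta_{i-1}^\top N\delta_{i-1}-\delta_i^\top N\delta_i}{\eta_i}+2\delta_{i-1}^\top N\epsilon_i+\eta_ig_i^\top Ng_i .$$
For $l<r$, multiply by $\omega_i^{(l)}$, sum over $i$, and take $L^2$ norms.

The sequence $\omega_i^{(l)}/\eta_i$ has maximum modulus and total variation $O(1/T)$. Summation by parts bounds the first term by $C\sigma^2/T$. The second term is a martingale of norm $O(\sigma/\sqrt n)$.

In the third term, $\omega_i^{(l)}\eta_i=\eta n^{-\alpha}\omega_i^{(l+1)}$. Replacing $g_i^\top Ng_i$ by its conditional mean costs $O(n^{-\alpha}d/\sqrt n)=O(\sigma^2/\sqrt n)$. That mean is
$$\operatorname{tr}(NS)+2\mathbb E_\xi[e(a^\top Na)a]^\top\delta_{i-1}+\delta_{i-1}^\top\mathcal M(N)\delta_{i-1}.$$
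The constant cancels by (1). The vector $\mathbb E_\xi[e(a^\top Na)a]$ and the matrix $\mathcal M(N)$ have norms $O(d)$. By (8), the linear part contributes $O(\sigma^2/\sqrt n)$, and the quadratic part contributes $O(\sigma^2q_{l+1})$. Thus
$$q_l\lesssim T^{-1}+\sigma^2q_{l+1}\quad(l<r),\qquad q_r\lesssim\sigma^2 .$$
The choice of $r$ gives $\sigma^{2r}\le1/T$, which proves the claim.

Now $v^\top\mathcal M(X)v=\operatorname{tr}\{\mathcal M(vv^\top)X\}$ and $|\mathcal M(vv^\top)|\lesssim1$. So $\|v^\top\mathcal M(X)v\|_2\lesssim1/T$, and taking expectations gives $|\mathcal M(\mathbb EX)|\lesssim1/T$. Finally, Cauchy–Schwarz gives
$$|\mathcal M(X-\mathbb EX)|\lesssim d\,\{\mathbb E_\xi(u^\top(X-\mathbb EX)u)^2\}^{1/2}.$$
By Lemma 7 with $W=\operatorname{diag}(n\omega_i)$, the right side has $L^4$ norm $O(d\sqrt T/n)=O(T^{-1/2})$. Hence $\mathcal M(X)$ is small, and so is $\widehat S-S$.

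### C.3 Completion of the Proof

Put $\Delta_A=\widehat A-A$ and $\Delta_S=\widehat S-S$. We claim that
$$\widehat\Sigma_n-\Sigma=A^{-1}\Delta_SA^{-1}-A^{-1}\Delta_A\Sigma-\Sigma\Delta_AA^{-1}+R,\qquad |R|\lesssim|\Delta_A|^2+|\Delta_S|^2 .$$
When $\widehat A\succeq I/(2K)$, this follows from $\widehat A^{-1}-A^{-1}=-A^{-1}\Delta_A\widehat A^{-1}$ and the boundedness of both inverses. Otherwise $\widehat\Sigma_n=0$ and $|\Delta_A|\ge1/(2K)$, so the bound again holds.

By (3), $\|R\|_2\lesssim\rho$. Applying (3) and polarization to the linear terms gives
$$\|\widehat\Sigma_n-\Sigma\|_2\lesssim T^{-1/2}+\rho,\qquad \|(\widehat\Sigma_n-\Sigma)_{jk}\|_2\lesssim(dT)^{-1/2}+\rho .$$
Squaring proves Theorem 2. ∎

## D PROOF OF THEOREM 3

**Construction.** Let $x_0=0$, and let $\theta\sim N(0,I_d)$ and $y\sim N(0,1)$ be independent. Put $\phi_v=1-\cos(v^\top\theta)\in[0,2]$. Fix $0<\lambda_0\le1/20$ and let $\lambda\in\{0,\pm\lambda_0\}$. Consider two families indexed by $(\lambda,v)$.

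(i) Least squares with $a=(1+\lambda\phi_v)^{1/2}\theta$ and $b=(1+\lambda\phi_v)^{-1/2}y$. The gradient is
$$\theta\{\theta^\top x+\lambda\phi_v\theta^\top x-y\}.$$

(ii) The model with $a=\theta$, $b=(y,\lambda\phi_v)$ and
$$\psi(s,b)=s+b_2\lambda_0\sin(s/\lambda_0)-b_1.$$
Here $0.9\le\partial_s\psi\le1.1$ and $|\partial_s^2\psi|\le2$.

In both families $u$ is uniform on the sphere, so the even moments of its projections, scaled by $\sqrt d$, are at most those of $N(0,1)$. Assumptions 1–3 therefore hold with $K=3$. Both families have $x^*=0$, $S=I$ and
$$A=I+\lambda\Gamma_v,\qquad \Gamma_v=\mathbb E[\phi_v\theta\theta^\top]=(1-\mathrm e^{-1/2})I+\mathrm e^{-1/2}vv^\top .$$
Since $|\Gamma_v|=1$ and $\Sigma=A^{-2}$, we have $|\Sigma-I+2\lambda\Gamma_v|\le5\lambda^2$.

**Information.** Reveal each $\theta_i$ and the scalar multiplying it in $g_i$. These determine the iterates. Denote their joint law by $P_{\lambda,v}$, and write $P_0$ when $\lambda=0$. Given the past and $\theta_i$, the scalar is normal with variance one. The chain rule and Lemma 6 give
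$$\mathrm{KL}(P_{\lambda,v}\|P_0)\le\begin{cases}2\lambda_0^2\sum_{i\le n}\mathbb E|x_{i-1}|^2\le C\lambda_0^2dT&\text{in (i)},\\ 2n\lambda_0^4&\text{in (ii)}.\end{cases}\tag{9}$$

**Operator norm.** Take a maximal set $\mathcal V$ of unit vectors whose pairwise inner products are at most $1/2$ in absolute value. The sets $\{w:|w^\top v|>1/2\}$, $v\in\mathcal V$, cover the sphere. By the spherical cap bound, each has measure at most $2\exp(-d/8)$. Hence $M:=2\,\#\mathcal V\ge\max\{2,\exp(d/8)\}$.

For distinct $v,w\in\mathcal V$, we have $|\Gamma_v-\Gamma_w|\ge\mathrm e^{-1/2}\sqrt3/2>1/2$. Also $|\Gamma_v+\Gamma_w|\ge1$ for all $v,w$. The $M$ alternatives $(\pm\lambda_0,v)$ and the null therefore have targets separated by at least $\lambda_0-10\lambda_0^2\ge\lambda_0/2$.

We use the following consequence of Tsybakov (2009, Theorem 2.5). Suppose $P_0,\dots,P_M$, with $M\ge2$, have $2s$-separated targets and $\mathrm{KL}(P_j\|P_0)\le(\log M)/16$ for all $j$. Then every estimator errs by at least $s$ with probability at least $1/4$ under one of these laws.

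By (9), this applies with $\lambda_0=cT^{-1/2}$ in (i), and with $\lambda_0=c(d/n)^{1/4}$ in (ii). Both operator-norm bounds follow.

**One entry.** In (i), let $v$ be the first coordinate vector and take $\lambda_0=c(dT)^{-1/2}$. The divergence in (9) is then at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. The two values of $\Sigma_{11}$ differ by $1-(1+\lambda_0)^{-2}\ge\lambda_0$. Every estimator thus errs by at least $\lambda_0/2$ with probability at least $1/4$ under one of the two laws. ∎

## E PROOF OF THEOREM 1

Here $x^*=0$, $A=S=\operatorname{diag}(1,\dots,1,2)$ and $\Sigma=A^{-1}$. The recursion is $x_k=(I-\eta_kA)x_{k-1}+\eta_k\epsilon_k$, with
$$\epsilon_k=\epsilon_k^*-(a_ka_k^\top-A)x_{k-1},\qquad \epsilon_k^*=b_ka_k .$$
The Gaussian fourth-moment formula gives
$$\mathbb E_{k-1}\epsilon_k\epsilon_k^\top=(1+x_{k-1}^\top Ax_{k-1})A+Ax_{k-1}x_{k-1}^\top A.\tag{10}$$
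For each coordinate $j$, with $C$ independent of $c_0$,
$$\|\epsilon_{k,j}-\epsilon_{k,j}^*\|_4\le C\sqrt{c_0},\qquad \|x_{k,j}\|_4^2\le C\eta_k.\tag{11}$$
The first bound follows from Lemma 6. The second then follows from (4) and Lemma 5.

Define $y_k=\{x_k-(1-\eta_k)x_{k-1}\}/\eta_k$. This is an invertible linear change of variables, so any quadratic estimator can be written as $\widetilde\Sigma=\sum_{k,l}q_{kl}y_ky_l^\top$ with a deterministic matrix $q$. We have $y_{k,j}=\epsilon_{k,j}$ for $j<d$, and $y_{k,d}=\epsilon_{k,d}-x_{k-1,d}$.

**Large weights cause variance.** Fix $1<j<d$. The variables $\epsilon_{k,1}^*\epsilon_{l,j}^*$, indexed by $(k,l)$, are orthogonal and have second moments at least one. Thus
$$\Big\|\sum_{k,l}q_{kl}\epsilon_{k,1}^*\epsilon_{l,j}^*\Big\|_2\ge|q|_F .$$
We compare this sum with $\widetilde\Sigma_{1j}$. For any two martingale difference sequences $X_k,Y_k$, orthogonality and (4) give
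$$\Big\|\sum_{l<k}q_{kl}X_kY_l\Big\|_2\le\sqrt3\,|q|_F\max_k\|X_k\|_4\max_l\|Y_l\|_4,$$
and the same bound holds for $l>k$. By (11), removing the stars changes the terms with $k\ne l$ by at most $C\sqrt{c_0}\,|q|_F$ in $L^2$.

By (10), the change in the terms with $k=l$ is a martingale of norm at most $C\sqrt{c_0}\,|q|_F$, plus $\sum_kq_{kk}x_{k-1,1}x_{k-1,j}$. The latter has norm at most $C|q|_F(\sum_k\eta_k^2)^{1/2}$. Since $\alpha>1/2$, the sum $\sum_k\eta_k^2$ tends to zero with $c_0$, uniformly in $d$. For small $c_0$ we conclude that
$$\mathbb E\widetilde\Sigma_{1j}^2\ge|q|_F^2/4,\qquad 1<j<d.\tag{12}$$

**Small weights cause bias.** Let $R_{kl}=\mathbb E[y_{k,d}y_{l,d}]-2\mathbb E[y_{k,1}y_{l,1}]$. By (10) and (11),
$$R_{kk}=5\mathbb Ex_{k-1,d}^2-2\mathbb Ex_{k-1,1}^2=O(\eta_k).$$
For $l<k$,
$$R_{kl}=-\big\{\eta_l\mathbb E\epsilon_{l,d}^2-(1-2\eta_l)\mathbb Ex_{l-1,d}^2\big\}\prod_{i=l+1}^{k-1}(1-2\eta_i).$$
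The expression in braces is $O(\eta_l)$, so Lemma 5 gives $|R|_F^2\lesssim\sum_{k\le n}\eta_k\lesssim T$. Hence
$$|\mathbb E\widetilde\Sigma_{dd}-2\mathbb E\widetilde\Sigma_{11}|=\Big|\sum_{k,l}q_{kl}R_{kl}\Big|\lesssim|q|_F\sqrt T.\tag{13}$$

If $R_{\rm ent}>1/16$, both claims hold because $R_{\rm op}\ge R_{\rm ent}$. Otherwise every entry has bias at most $1/4$. Since $\Sigma_{dd}-2\Sigma_{11}=-3/2$, the left side of (13) is then at least $3/4$, which forces $|q|_F^2\gtrsim1/T$. As $\Sigma_{1j}=0$ for $j>1$, (12) gives
$$R_{\rm ent}\gtrsim\frac1T,\qquad R_{\rm op}\ge\sum_{1<j<d}\mathbb E\widetilde\Sigma_{1j}^2\gtrsim\frac dT.\qquad∎$$
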